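\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Nonlinear Wave-Heat System]{On Optimal Polynomial Stability of a Nonlinear Wave-Heat System in 1D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear string with positive $H^1$ coefficients coupled at one end to a monotone heat equation of $p$-Laplace type. For every $1<p<\infty$ we prove matching upper and lower bounds $t^{-\gamma(p)}$ for the worst-case energy of strong solutions with data in a graph-norm ball of any radius. The exponent is explicit and has four regimes. It equals the linear exponent $4$ at $p=2$ and exceeds it precisely when $2<p<5/2$. For $3/2<p<(13+\sqrt{41})/8$ the energy of each strong solution is $o(t^{-\gamma(p)})$, and this is best possible.
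\end{abstract}

\maketitle

\section{Introduction}

Our aim in this paper is to find the exact rate of energy decay for the coupled system
\begin{subequations}\label{eq:WH}
\begin{align}
\rho(\xi)v_{tt}&=(T(\xi)v_\xi)_\xi, \qquad -1<\xi<0,\\
w_t&=(a(\xi,w_\xi))_\xi, \qquad 0<\xi<1,\\
v_\xi(-1,t)&=0,\qquad w(1,t)=0,\\
v_t(0,t)&=w(0,t),\qquad T(0)v_\xi(0,t)=a(\xi,w_\xi(\xi,t))|_{\xi=0}.
\end{align}
\end{subequations}
These equations model the shear motion of an elastic layer in contact with a non-Newtonian fluid. Solutions are real-valued, and their energy is
\[
E(t)=\frac12\int_{-1}^0(\rho v_t^2+Tv_\xi^2)\,d\xi+\frac12\int_0^1w^2\,d\xi .
\]
We assume that $\rho,T\in H^1(-1,0)$ are strictly positive on $[-1,0]$, and that
\begin{equation}\label{eq:law}
a(\xi,e)=\int_0^e\mu(\xi,\nu)|\nu|^{p-2}\,d\nu,\qquad 0<\mu_0\le\mu\le\mu_1<\infty,
\end{equation}
where $1<p<\infty$ and $\mu$ is Borel measurable. The main example is the power law $a(\xi,e)=|e|^{p-2}e$.

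For the linear law $a(\xi,e)=e$ and $C^1$ coefficients, Paunonen \cite[Prop.~3.1]{Pau} proved that classical solutions satisfy $E(t)=o(t^{-4})$. The exponent $4$ and its optimality for constant coefficients go back to \cite{ZZ,BPS}. The linear theory now also covers abstract boundary couplings and networks \cite{NPS}, and variable heat coefficients in several dimensions \cite{Hey}. The proofs in \cite{Pau,NPS} pass through transfer functions and the resolvent criterion of \cite{BT}, which are not available for \eqref{eq:WH}.

Among nonlinear results, the closest are \cite{ABE,PS}, where decay rates are derived from weak observability when the nonlinearity acts through a bounded operator. Saturated versions of exponentially stabilising feedbacks are studied in \cite{Marx}, and optimal rates for a string with static nonlinear boundary damping in \cite{VM}. In \eqref{eq:WH} the nonlinearity is in the principal part, it is singular or degenerate unless $p=2$, and even the linear system is not exponentially stable. We are not aware of earlier decay rates for \eqref{eq:WH} with $p\ne2$.

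We show that the optimal exponent is
\begin{equation}\label{eq:gamma}
\gamma=\gamma(p)=
\begin{cases}
2(p-1)/(2-p), & 1<p\le 3/2,\\
4(p-1), & 3/2\le p\le 2,\\
8(p-1)/p, & 2\le p\le p_*,\\
2/(p-2), & p_*\le p<\infty,
\end{cases}
\qquad p_*=\frac{13+\sqrt{41}}8\approx2.43 .
\end{equation}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the supremum of $E(t)$ over any graph-norm ball of initial data centred at zero is comparable to $t^{-\gamma}$. If $3/2<p<p_*$, every strong solution satisfies $E(t)=o(t^{-\gamma})$, and this cannot be improved. Thus \cite[Prop.~3.1]{Pau} is the linear instance of the case $p=2$. For $2<p<5/2$ the degenerate diffusion gives \emph{faster} decay than the linear one, and the largest exponent is $\gamma(p_*)=(3+\sqrt{41})/2\approx4.70$.

The four lines of \eqref{eq:gamma} correspond to four kinds of slowly decaying motion. In order, these are a standing wave whose stress penetrates the whole fluid, a fast standing wave with a thin boundary layer, a short travelling pulse, and a drift in which the string moves almost rigidly.

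The main step for the upper bound is an interpolation inequality between the flux at the interface, the dissipation of the solution, and the dissipation of its time derivative (Lemma~\ref{lem:flux}). For the lower bounds we mainly compare solutions with explicit motions that need not obey the law $a$ at all. We also use several known ideas: the integral inequality of Haraux and Komornik \cite[Thm.~9.1]{Kom}, sideways energy estimates for strings (see \cite{FZ}), and the function $|e|^{(p-2)/2}e$ and shifted Young inequalities from the theory of the $p$-Laplacian (see \cite{DE}). As in \cite{PS}, regularity is propagated by the monotonicity of the norm of the time derivative.

Section~\ref{sec:abs} contains two abstract estimates. We use them to prove the decay rate in Section~\ref{sec:WH} and its optimality in Section~\ref{sec:opt}.

We write $r=p/(p-1)$ and $m=\max\{p,r\}$, and put
\[
\gamma_0=\frac2{m-2}\in(0,\infty],\qquad
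\gamma_1=\begin{cases}4/(r-1),&p\le2,\\ 8/r,&p\ge2.\end{cases}
\]
Then $\gamma=\min\{\gamma_0,\gamma_1\}$, and $\gamma_1<\gamma_0$ if and only if $3/2<p<p_*$. The $L^p$-norm is $\|\cdot\|_p$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to positive constants, which may always depend on $\rho$, $T$ and $a$. We fix a nonnegative $\phi\in C_c^\infty(0,1)$ with integral one.

\section{Abstract Systems with a Nonlinear Law}\label{sec:abs}

In this section we separate the linear balance equations from the law $a$. Let $X$ be a real Hilbert space, and let $\cS$ be a linear subspace of $X\times X\times L^p(0,1)\times L^r(0,1)$ such that
\begin{equation}\label{eq:power}
\langle g,z\rangle=-\int_0^1qe\,d\xi,\qquad (z,g,e,q)\in\cS .
\end{equation}
We write $z\in D(A)$ and $Az=g$ if $(z,g,e,a(\cdot,e))\in\cS$ for some $e$. We assume that such a $z$ determines $g$ and $e$, and that $I-A$ is surjective. Then $-A$ is maximal monotone and $A0=0$.

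By \cite[Thm.~3.1]{Bre}, for each $z_0\in D(A)$ there is a unique Lipschitz function $z:[0,\infty)\to X$ with values in $D(A)$ such that $z(0)=z_0$ and $\dot z=Az$ almost everywhere. Moreover, $\|Az(t)\|$ is nonincreasing, and so is the distance between two such functions. We call them \emph{strong solutions}, and define
\[
\cB_R=\{z_0\in D(A):\|z_0\|+\|Az_0\|\le R\}.
\]
Along a strong solution let $q=a(\cdot,e)$, $E=\frac12\|z\|^2$ and $\cD=\|e\|_p^p$. Then
\begin{equation}\label{eq:diss}
-\dot E=-\langle Az,z\rangle\asymp\cD\asymp\|q\|_r^r,\qquad \cD\lesssim\|z_0\|\|Az_0\|.
\end{equation}

For $\beta>-1$ the mean of $|\nu|^\beta$ between two numbers $e\ne e^*$ is comparable to $(|e|+|e^*|)^\beta$. Hence $q=a(\xi,e)$ and $q^*=a(\xi,e^*)$ satisfy
\begin{equation}\label{eq:mono}
\frac{q^*-q}{e^*-e}\asymp(|e|+|e^*|)^{p-2},\qquad
\frac{e^*-e}{q^*-q}\asymp(|q|+|q^*|)^{r-2}.
\end{equation}
For $V=|e|^{(p-2)/2}e$ the same fact and \eqref{eq:power} give
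\[
\|V(t+h)-V(t)\|_2^2\asymp-\langle Az(t+h)-Az(t),z(t+h)-z(t)\rangle .
\]
In particular $V$, $e$ and $q$ are continuous in time with values in $L^2$, $L^p$ and $L^r$, respectively. The integral of the right-hand side over $t>0$ is at most $\frac12h^2\|Az_0\|^2$. Therefore $V\in H^1(0,\infty;L^2)$, and $\cD_1=\|\dot V\|_2^2$ is defined. We have shown that
\begin{equation}\label{eq:budget}
\int_t^\infty\cD\lesssim E(t),\qquad \int_0^\infty\cD_1\lesssim\|Az_0\|^2 .
\end{equation}
Since $|e^*-e|^p\lesssim\bigl||e^*|^{p-1}e^*-|e|^{p-1}e\bigr|$ and $|e|^{p-1}e=|V|V$, we also have
\begin{equation}\label{eq:shift}
\|e(t+h)-e(t)\|_p^p\lesssim\int_t^{t+h}(\cD\cD_1)^{1/2}.
\end{equation}
For a fixed $\tau\ge1$ we denote
\[
d(t)=\int_t^{t+\tau+1}\cD,\qquad d_1(t)=\int_t^{t+\tau+1}\cD_1 .
\]

\begin{proposition}\label{prp:decay}
Suppose that a strong solution satisfies $E^{1+1/\gamma}\le c_0d+c_1Ed_1$ on $[t_0,\infty)$, where $c_0,c_1>0$. Then
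\[
E(t_0+t)\le C\Bigl(c_0+c_1\int_{t_0}^\infty\cD_1\Bigr)^\gamma t^{-\gamma},\qquad t>0,
\]
where $C$ depends only on $a$ and $\tau$.
\end{proposition}

\begin{proof}
Let $J(t)=\int_t^\infty E^{1+1/\gamma}$. By \eqref{eq:budget}, $J\le c_2E$ on $[t_0,\infty)$ with $c_2\asymp c_0+c_1\int_{t_0}^\infty\cD_1$. Thus $-\dot J\ge(J/c_2)^{1+1/\gamma}$, and integration gives $J(t_0+t)\le c_2^{\gamma+1}(\gamma/t)^\gamma$. The claim follows since $tE(t_0+2t)^{1+1/\gamma}\le J(t_0+t)$.
\end{proof}

A \emph{test trajectory} is a locally Lipschitz function $\tilde z:[0,\infty)\to X$, together with locally bounded measurable functions $\tilde g,\tilde e,\tilde q$ with values in $X$, $L^p$ and $L^r$, such that $(\tilde z,\dot{\tilde z}-\tilde g,\tilde e,\tilde q)\in\cS$ for almost all $t$. We do not require $\tilde q=a(\cdot,\tilde e)$. We write $K=\|\tilde e\|_p^p+\|\tilde q\|_r^r$.

\begin{proposition}\label{prp:comp}
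Let $\tilde z$ be a test trajectory, and let $z,z^*$ be strong solutions with $z^*(0)=z(0)+\tilde z(0)$. If $p\le2$, put
\[
H=|\tilde q|^r+|q|^{r-2}\tilde q^2+\min\{|\tilde e|^p,|q|^{2-r}\tilde e^2\},
\]
where $q$ belongs to $z$, and the minimum means $|\tilde e|^p$ where $q=0$. If $p>2$, define $H$ with $(q,\tilde q,r)$ and $(e,\tilde e,p)$ interchanged. Then
\begin{equation}\label{eq:comp}
\|z^*(t)-z(t)-\tilde z(t)\|^2\lesssim\int_0^t\!\!\int_0^1H+\Bigl(\int_0^t\|\tilde g\|\Bigr)^2,
\end{equation}
and $\int_0^1H\,d\xi\lesssim K+\cD^{1-2/m}K^{2/m}$.
\end{proposition}

\begin{proof}
Let $\zeta=z^*-z-\tilde z$, $\Delta e=e^*-e$ and $\Delta q=q^*-q$. By \eqref{eq:power},
\begin{equation}\label{eq:rel}
\frac12\frac d{dt}\|\zeta\|^2=-\int_0^1(\Delta q-\tilde q)(\Delta e-\tilde e)\,d\xi-\langle\tilde g,\zeta\rangle .
\end{equation}
We treat $p\le2$, the other case being symmetric by \eqref{eq:mono}. We have $\Delta q\Delta e\gtrsim|\Delta q|^r+|q|^{r-2}(\Delta q)^2$. Young's inequality therefore gives $|\tilde e\Delta q|\le\frac12\Delta q\Delta e+CH$, and also $|\tilde e\tilde q|\le H$. If $|\Delta q|\ge2|\tilde q|$, then $|\tilde q\Delta e|\le\frac12\Delta q\Delta e$. Otherwise \eqref{eq:mono} gives $|\tilde q\Delta e|\lesssim(|q|+|\tilde q|)^{r-2}\tilde q^2\lesssim H$.

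The right-hand side of \eqref{eq:rel} is thus at most $C\int_0^1H+\|\tilde g\|\|\zeta\|$. Integrating and taking the supremum over $[0,t]$ proves \eqref{eq:comp}. The last claim follows from H\"older's inequality.
\end{proof}

\section{The Nonlinear Wave-Heat System}\label{sec:WH}

We write \eqref{eq:WH} in terms of the state $z=(u,\sigma,w)$, where $u=v_t$ and $\sigma=Tv_\xi$. The state space is $X=L^2(-1,0)^2\times L^2(0,1)$, with
\[
\|z\|^2=\int_{-1}^0(\rho u^2+T^{-1}\sigma^2)\,d\xi+\int_0^1w^2\,d\xi .
\]
Let $\cS$ consist of the quadruples $\bigl((u,\sigma,w),(\sigma'/\rho,Tu',q'),w',q\bigr)$ for which $u,\sigma\in H^1(-1,0)$, $w\in W^{1,p}(0,1)$, $q\in H^1(0,1)$ and
\begin{equation}\label{eq:bc}
\sigma(-1)=0,\qquad w(1)=0,\qquad u(0)=w(0),\qquad\sigma(0)=q(0).
\end{equation}
Integration by parts gives \eqref{eq:power}. Membership in $D(A)$ means that $v\in H^2$, $v_t\in H^1$, $w\in W^{1,p}$ and $a(\cdot,w_\xi)\in H^1$, and that the boundary conditions of \eqref{eq:WH} hold.

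To solve $z-Az=(u_1,\sigma_1,w_1)\in X$, we minimise
\[
\frac12\|(u-u_1,Tu'+\sigma_1,w-w_1)\|^2+\int_0^1\!\!\int_0^{w'(\xi)}a(\xi,\nu)\,d\nu\,d\xi
\]
over $(u,w)\in H^1\times W^{1,p}$ with $u(0)=w(0)$ and $w(1)=0$. The functional is convex, continuous and coercive, so a minimiser exists. With $\sigma=Tu'+\sigma_1$ and $q=a(\cdot,w')$, the Euler--Lagrange equations are $\sigma'=\rho(u-u_1)$, $q'=w-w_1$, $\sigma(-1)=0$ and $\sigma(0)=q(0)$. Hence $I-A$ is surjective, and Section~\ref{sec:abs} applies.

\begin{theorem}\label{thm:upper}
Let $\rho,T\in H^1(-1,0)$ be strictly positive on $[-1,0]$, let $a$ satisfy \eqref{eq:law} with $1<p<\infty$, and let $\gamma$ be as in \eqref{eq:gamma}. Then \eqref{eq:WH} has a unique strong solution for every $z_0\in D(A)$. For each $R>0$ there is $C>0$ such that
\[
E(t)\le C(1+t)^{-\gamma},\qquad t\ge0,\quad z_0\in\cB_R .
\]
If $3/2<p<p_*$, then every strong solution satisfies $E(t)=o(t^{-\gamma})$.
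\end{theorem}

The proof uses one lemma for each component. For the string we introduce the travel time $x=\int_\xi^0\sqrt{\rho/T}\in[0,L]$ and set
\[
Z=\sqrt{\rho T},\qquad b=\frac{Z_x}{2Z}\in L^2(0,L),\qquad y_\pm=\frac{Z^{1/2}u\pm Z^{-1/2}\sigma}{\sqrt2}.
\]
The map $(u,\sigma)\mapsto y=(y_+,y_-)$ is an isometry from the energy space of the string onto $L^2(0,L)^2$, and an isomorphism of the corresponding $H^1$ spaces. The string equations $\rho u_t=\sigma_\xi$, $\sigma_t=Tu_\xi$ become
\begin{equation}\label{eq:riem}
(\partial_x\pm\partial_t)y_\pm=by_\mp .
\end{equation}

\begin{lemma}\label{lem:string}
There is $\tau\ge1$ with the following property. Let $(u,\sigma)$ solve the string equations with $\sigma(-1,t)=0$, and be Lipschitz in time with values in $L^2$. If $I$ is an interval with $\tau\le|I|\le\tau+1$, then the energy $W=\frac12\|y\|_2^2$ satisfies
\[
\max_IW\asymp\int_I\bigl(u(0,t)^2+\sigma(0,t)^2\bigr)\,dt .
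\]
\end{lemma}

\begin{proof}
Let $I=[t_0,t_1]$ with $|I|\ge1$, and put $N(x)=\int_I|y(x,t)|^2dt$. The integral in the claim is comparable to $N(0)$. By \eqref{eq:riem}, $\partial_x|y|^2+\partial_t(y_+^2-y_-^2)=4by_+y_-$, and so
\[
|N'(x)|\le2|b(x)|N(x)+|y(x,t_0)|^2+|y(x,t_1)|^2 .
\]
Gronwall's lemma gives $N(x)\lesssim N(x')+\max_IW$ for all $x,x'$, uniformly in $I$. As $\int_0^LN=2\int_IW$, we obtain
\[
N(0)\lesssim|I|\max_IW,\qquad\int_IW\lesssim N(0)+\max_IW .
\]
Finally, $\dot W=u(0,t)\sigma(0,t)$ implies $\max_IW\le|I|^{-1}\int_IW+CN(0)$. Hence $\max_IW\lesssim N(0)$ once $|I|$ is large enough.
\end{proof}

We use this $\tau$ from now on. In the rest of this section $z_0\in\cB_R$, and constants may depend on $R$. Since $q$ is bounded in $H^1(0,1)$ and continuous in $L^r$, it is jointly continuous in $(\xi,t)$. Put
\[
f(t)=q(0,t)=\sigma(0,t),\qquad\cF(t)=\int_t^{t+\tau}f^2 .
\]
Applying Lemma~\ref{lem:string} to the solution and to its difference quotients in time gives
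\begin{equation}\label{eq:hidden}
\cF(t)\lesssim E(t),\qquad\|f\|_{H^1(t,t+\tau+1)}\lesssim1 .
\end{equation}
By \eqref{eq:diss} the functions $\cD$ and $d$ are bounded, $\|w\|_\infty^2\le\cD^{2/p}\lesssim\cD^{2/m}$, and $E(t)\le\tau^{-1}\int_t^{t+\tau}E+Cd(t)$. The lemma and Jensen's inequality therefore also give
\begin{equation}\label{eq:obs}
E(t)\lesssim\cF(t)+d(t)^{2/m}.
\end{equation}
It remains to estimate the flux using the heat equation.

\begin{lemma}\label{lem:flux}
There are constants $C$ and $C_\eps$, $\eps>0$, such that for all $z_0\in\cB_R$, $t\ge0$ and $\eps>0$ at least one of the following inequalities holds:
\[
\cF(t)\le Cd(t)^{\min\{1,2/r\}},\qquad
\cF(t)^{1+1/\gamma_1}\le\eps d(t)+C_\eps E(t)d_1(t).
\]
\end{lemma}

\begin{proof}
Fix $t_0\ge0$ and let $I=[t_0,t_0+\tau]$. We write $\cF,d,d_1$ for the values at $t_0$, and may assume $\cF>0$. Define
\[
f_h(t)=\int_0^1\phi(\nu)f(t+h\nu)\,d\nu,\qquad h=c\cF^{1/2}.
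\]
By \eqref{eq:hidden} we can fix $c>0$ so small that $h\le1$ and $\|f-f_h\|_{L^2(I)}\le\frac12\cF^{1/2}$. Since also $\|f_h\|_{H^1(I)}\lesssim1$, we have
\begin{equation}\label{eq:fh}
\int_If_h^2\asymp\cF,\qquad\sup_If_h^2\lesssim\|f_h\|_{L^2(I)}\|f_h\|_{H^1(I)}\lesssim\cF^{1/2}.
\end{equation}

For $0<\ell\le1$ let $\Psi(\xi)=\xi(1-\xi/\ell)_+^2$. Then $\Psi(0)=\Psi(1)=\Psi'(1)=0$ and $\Psi'(0)=1$. Testing $w_t=q_\xi$ with $\Psi'$ and recalling that $e=w_\xi$, we obtain
\[
f=\frac d{dt}\int_0^1\Psi e\,d\xi-\int_0^1\Psi''q\,d\xi .
\]
We average this identity, integrate by parts in $\nu$, and use $\int\phi'=0$. Since $\|\Psi\|_r\le\ell^{1+1/r}$ and $\|\Psi''\|_p\lesssim\ell^{-1/r}$, the result is
\begin{equation}\label{eq:layer}
|f_h(t)|\lesssim\ell^{-1/r}\alpha(t)^{1/r}+h^{-1}\ell^{1+1/r}\beta(t)^{1/p},
\end{equation}
where
\[
\alpha(t)=\int_0^1\cD(t+h\nu)\,d\nu,\qquad\beta(t)=\int_0^1\|e(t+h\nu)-e(t)\|_p^p\,d\nu .
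\]
Here $\int_I\alpha\le d$, and $\int_I\beta\lesssim h(dd_1)^{1/2}$ by \eqref{eq:shift}.

We choose $\ell$ separately for each $t$. On the set $I_1\subset I$ where $h^{-1}\beta^{1/p}\le\alpha^{1/r}$ we take $\ell=1$. On $I_2=I\setminus I_1$ we make the two terms in \eqref{eq:layer} equal, or let $\ell\to0$ if $\alpha(t)=0$. This gives
\[
|f_h|^r\lesssim\alpha\quad\text{on }I_1,\qquad
|f_h|^{r+2}\lesssim h^{-1}\alpha^{2-1/p}\beta^{1/p}\quad\text{on }I_2 .
\]
One of the two sets carries at least half of $\int_If_h^2$. If it is $I_1$, the first inequality of the lemma follows, by H\"older's inequality when $r\ge2$ and by the boundedness of $f_h$ when $r<2$.

Suppose that it is $I_2$, and let $J=\int_{I_2}|f_h|^{1+r/2}$ and $\vartheta=1/(4p)$. By H\"older's inequality,
\[
J\lesssim h^{-1/2}d^{1-2\vartheta}\bigl(h(dd_1)^{1/2}\bigr)^{2\vartheta}\lesssim\cF^{-1/4}d^{1-\vartheta}(\cF d_1)^\vartheta .
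\]
On the other hand, $J\gtrsim\cF^{(2+r)/4}$ by H\"older's inequality if $r\ge2$, and $J\gtrsim\cF^{1-(2-r)/8}$ by \eqref{eq:fh} if $r<2$. In both cases the exponent equals $3/4+1/\gamma_1$. Hence
\[
\cF^{1+1/\gamma_1}\lesssim d^{1-\vartheta}(\cF d_1)^\vartheta .
\]
Young's inequality and $\cF\lesssim E(t_0)$ now give the second inequality of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Existence and uniqueness were shown above. By \eqref{eq:obs} and Lemma~\ref{lem:flux}, at each time either $E^{m/2}\lesssim d$ or $E^{1+1/\gamma_1}\lesssim\eps d+C_\eps Ed_1$. Since $m/2=1+1/\gamma_0$ and $E$ is bounded, it follows that
\[
E^{1+1/\gamma}\lesssim\bigl(\eps+E^{1/\gamma-1/\gamma_0}\bigr)d+C_\eps Ed_1 .
\]
Proposition~\ref{prp:decay} with $\eps=1$ and $t_0=0$, together with \eqref{eq:budget}, gives the uniform bound.

If $3/2<p<p_*$, then $\gamma<\gamma_0$. For any $t_0$ and $\eps$ the same proposition gives
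\[
\limsup_{t\to\infty}t^\gamma E(t)\lesssim\Bigl(\eps+E(t_0)^{1/\gamma-1/\gamma_0}+C_\eps\int_{t_0}^\infty\cD_1\Bigr)^\gamma .
\]
We let first $t_0\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{remark}
The conditions \eqref{eq:bc} imply $\|q(t)\|_\infty\le C\|Az_0\|$, with $C$ depending only on $\rho$. The law can therefore be altered where $|a|>C\|Az_0\|$ without changing the solution. In particular, $E(t)=o(t^{-4})$ whenever $a=a(e)$ is a $C^1$ bijection of $\R$ with $a(0)=0$ and $a'>0$. This includes the Carreau laws $a(e)=(1+e^2)^{(n-1)/2}e$, $n>0$.
\end{remark}

\section{Optimality of the Decay Rate}\label{sec:opt}

We now show that Theorem~\ref{thm:upper} is sharp. Part (a) below concerns the uniform bound, and the other parts concern individual solutions.

\begin{theorem}\label{thm:lower}
Let $\rho$, $T$ and $a$ be as in Theorem~\ref{thm:upper}.
\begin{itemize}
\item[(a)] For every $R>0$ there is $c>0$ such that $\sup_{z_0\in\cB_R}E(t)\ge ct^{-\gamma}$ for all $t\ge1$.
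\item[(b)] If $3/2<p<p_*$ and $\omega(t)>0$ tends to zero as $t\to\infty$, then some strong solution satisfies $\limsup_{t\to\infty}t^\gamma E(t)/\omega(t)=\infty$.
\item[(c)] If $p\le3/2$, then some strong solution satisfies $\limsup_{t\to\infty}t^{\gamma'}E(t)=\infty$ for all $\gamma'>\gamma$.
\item[(d)] If $p\ge p_*$ and $a(\xi,e)=|e|^{p-2}e$, then some strong solution satisfies $E(t)\asymp(1+t)^{-\gamma}$.
\end{itemize}
\end{theorem}

We do not know whether (d) holds for every law \eqref{eq:law}, or whether all strong solutions satisfy $E(t)=o(t^{-\gamma})$ when $p\le3/2$.

For $p<p_*$ the initial data will be taken from the Banach space
\[
Y=\{(u,\sigma,0):u,\sigma\in H^1(-1,0),\ \sigma(-1)=u(0)=\sigma(0)=0\}
\]
with the $H^1$-norm. We have $Y\subset D(A)$ and $\|z\|+\|Az\|\lesssim\|z\|_Y$ on $Y$.

The test trajectories are built as follows. We start from an exact or approximate motion $(\tilde u,\tilde\sigma)$ of the string with
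\[
\tilde\sigma(-1,t)=\tilde u(0,t)=0,\qquad\tilde\sigma(0,t)=F'(t),\qquad F(0)=F'(0)=0 .
\]
We then choose a smooth $\chi(\xi,t)$ with $\chi(0,t)=1$ and $\chi_\xi(0,t)=\chi_\xi(1,t)=0$, and put
\begin{equation}\label{eq:ext}
\tilde w=F\chi_\xi,\qquad\tilde e=F\chi_{\xi\xi},\qquad\tilde q=(F\chi)_t .
\end{equation}
Then $\tilde w_t=\tilde q_\xi$, the conditions \eqref{eq:bc} hold, and $\tilde z(0)\in Y$. The function $\tilde g$ is the error in the string equations.

Exact motions are provided by \emph{standing waves}. For $s\ge1$ let $\Gamma'=is\Gamma+b\overline\Gamma$ on $[0,L]$ with $\Gamma(0)=i$. Then $y_\pm=\operatorname{Re}(\Gamma(x)\exp(\mp ist))$ solves \eqref{eq:riem} with $\tilde u(0,t)=0$, and $\tilde\sigma(-1,t)=0$ if $\Gamma(L)$ is real. Since $|\Gamma'/\Gamma-is|=|b|$, we have $\log\Gamma(x)=isx+O(1)$ uniformly in $s$. By continuity in $s$, the frequencies with real $\Gamma(L)$ form an unbounded set with bounded gaps. Such a wave conserves energy, and $\tilde\sigma(0,t)$ is a multiple of $\sin st$. If it is scaled to have norm $\eta$, then
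\begin{equation}\label{eq:standing}
|F'|\lesssim\eta,\qquad|F|\lesssim\eta/s,\qquad\|\tilde z(0)\|_Y\lesssim\eta s,\qquad\tilde g=0 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $p<p_*$. For every large $s$ there is a test trajectory with $\tilde z(0)\in Y$ such that, uniformly in $s$ and $t\ge0$,
\begin{gather*}
\|\tilde z(0)\|_Y\lesssim1,\qquad\|\tilde z(t)\|\gtrsim s^{-1},\\
\int_t^{t+1}K\lesssim s^{-2-2/\gamma},\qquad\int_t^{t+1}\|\tilde g\|\lesssim s^{-1-2/\gamma}.
\end{gather*}
\end{lemma}

\begin{proof}
The choice $\chi=1$ in \eqref{eq:ext} gives $K=|F'|^r$. The choice $\chi(\xi)=\int_{\xi/\ell}^\infty\phi$ with $0<\ell\le1$ gives
\begin{equation}\label{eq:K}
K\lesssim\ell|F'|^r+\ell^{1-2p}|F|^p .
\end{equation}

If $p\le2$, we take a standing wave of norm $1/s$ with frequency in $[s,2s]$. For $p\le3/2$ we use $\chi=1$, and obtain $K\lesssim s^{-r}=s^{-2-2/\gamma}$. For $3/2<p\le2$ we use $\ell=s^{(r-3)/2}$. As $pr=p+r$, both terms in \eqref{eq:K} are then $O(s^{-(r+3)/2})$, and $(r+3)/2=2+2/\gamma$. The other estimates follow from \eqref{eq:standing}.

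Now let $2<p<p_*$, so that $2/\gamma=r/4<1/2$. Define $\Phi(t)=s^{-3/2}\phi(st)$ on $[0,2L]$ and extend it by $\Phi(t+2L)=-\Phi(t)$. We take $y=y^0+y^1$, where
\begin{align*}
y^0_\pm(x,t)&=\pm\Phi'(t\mp x),\\
y^1_\pm(x,t)&=\mp\int_0^L\Bigl(\mathbf 1_{\{x'<x\}}-\frac xL\Bigr)b(x')\Phi'(t\mp x\pm2x')\,dx' .
\end{align*}
Thus $y^0$ is a travelling pulse, and $y^1$ accounts for its reflections inside the string. Since $y^1$ vanishes at $x=0$ and $x=L$, the boundary conditions hold with $F=\sqrt{2Z(0)}\,\Phi$.

The functions $B_\pm(t)=\int_0^L|b(x')\Phi'(t\pm2x')|\,dx'$ are $2L$-periodic. Young's convolution inequality gives
\[
\|B_\pm\|_{L^2(0,2L)}\lesssim\|b\|_2\|\Phi'\|_{L^1(0,2L)}\lesssim s^{-3/2}.
\]
We have $|y^1_\pm|\le B_\pm(t\mp x)$ and $\|y^0(\cdot,t)\|_2\asymp s^{-1}$, so $\|\tilde z(t)\|\gtrsim s^{-1}$. Differentiation gives
\[
(\partial_x\pm\partial_t)y_\pm=by^0_\mp\pm\frac1L\int_0^Lb(x')\Phi'(t\mp x\pm2x')\,dx' .
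\]
Since $y^0$ and $\|\partial_ty(\cdot,t)\|_2$ are uniformly bounded, this shows that $\|\tilde z(0)\|_Y\lesssim1$. It also shows that the error in \eqref{eq:riem} is at most $L^{-1}B_\pm(t\mp x)+|b(x)|B_\mp(t\pm x)$. Squaring, and integrating first in time, we find $\int_t^{t+1}\|\tilde g\|^2\lesssim s^{-3}$. This suffices because $1+2/\gamma<3/2$.

Finally, $|F'|\lesssim s^{-1/2}$ and $|F|\lesssim s^{-3/2}$, and the support of $F$ meets each unit interval in a set of measure $O(1/s)$. With $\ell=s^{r/4-1}$ both terms in \eqref{eq:K} are $O(s^{-1-r/4})$. Hence $\int_t^{t+1}K\lesssim s^{-2-r/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Let $p<p_*$, $z_0\in Y$ and $\eta>0$, and assume that $z_0=0$ or $p>3/2$. We claim that there is $c>0$ such that for every large $t$ some $z_0^*\in Y$ satisfies
\begin{equation}\label{eq:persist}
\|z_0^*-z_0\|_Y\le\eta,\qquad\|z^*(t)-z(t)\|^2\ge ct^{-\gamma}.
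\end{equation}
For $0<\delta<1$ let $s=(t/\delta)^{\gamma/2}$. We multiply the trajectory of Lemma~\ref{lem:test} by a constant independent of $s$ so that $\|\tilde z(0)\|_Y\le\eta$, and put $z_0^*=z_0+\tilde z(0)$. The constants below may depend on $z_0$ and $\eta$, but not on $t$ or $\delta$. We have
\[
\int_0^tK\lesssim\delta s^{-2},\qquad\int_0^t\|\tilde g\|\lesssim\delta s^{-1}.
\]
If $p\le3/2$, then $\cD=0$. If $p>3/2$, then $\kappa=2/m-\gamma(1-2/m)$ is positive because $\gamma<\gamma_0$. In this case H\"older's inequality on the intervals $[2^j-1,2^{j+1}-1]$, \eqref{eq:budget} and Theorem~\ref{thm:upper} give
\[
\int_0^t\cD^{1-2/m}K^{2/m}\lesssim\sum_{1\le2^j\le t+1}2^{-j\gamma(1-2/m)}\bigl(2^js^{-2-2/\gamma}\bigr)^{2/m}\lesssim\delta^\kappa s^{-2}.
\]
For a small fixed $\delta$, Proposition~\ref{prp:comp} therefore yields $\|z^*(t)-z(t)\|\ge\frac12\|\tilde z(t)\|\gtrsim s^{-1}$. This proves \eqref{eq:persist}.

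As $E$ is nonincreasing, it is enough to prove (a) for large $t$. For $p<p_*$ we use \eqref{eq:persist} with $z_0=0$. For $p\ge p_*$ and small $\eta>0$, define $w$ by $a(\xi,w'(\xi))=\eta^{p-1}\xi$ and $w(1)=0$. Then $z_0=(w(0),0,w)$ belongs to $D(A)$, with $\|z_0\|\asymp\eta$ and $\|Az_0\|=\eta^{p-1}$. Since $\|z(t)-z_0\|\le t\eta^{p-1}$, taking $\eta$ to be a small multiple of $t^{-1/(p-2)}$ proves (a).

For (b), the sets
\[
\{z_0\in Y:E(t)\le n\omega(t)t^{-\gamma}\text{ for all }t\ge n\},\qquad n\in\mathbb N,
\]
are closed in $Y$ by contractivity, and have empty interior by \eqref{eq:persist}. By Baire's theorem they do not cover $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
By Baire's theorem it suffices to show that, for $\gamma'>\gamma=2/(r-2)$ and $n\in\mathbb N$, the closed set
\[
\{z_0\in Y:E(t)\le nt^{-\gamma'}\text{ for all }t\ge n\}
\]
has no interior point. Suppose that $z_0$ is one. For the corresponding solution, H\"older's inequality on dyadic intervals gives
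\[
\int_0^\infty\!\!\int_0^1|q|^{r-2}\lesssim\int_0^\infty\cD^{1-2/r}\lesssim\sum_{j\ge0}2^{2j/r-j\gamma'(1-2/r)}<\infty .
\]
Given $\eps>0$, choose $t_1$ such that the part of the double integral over $t>t_1$ is less than $\eps$.

We construct a function $\chi$ adapted to $q$. For each $t\in[0,t_1]$ there is a smooth $\chi^t:[0,1]\to[0,1]$ with $\chi^t(0)=1$, whose derivative has compact support in $U_t=\{\xi\in(0,1):q(\xi,t)\ne0\}$, and for which
\[
\int_0^1|q(\xi,t)|^{r-2}\chi^t(\xi)\,d\xi<\frac\eps{t_1+1}.
\]
Indeed, we take $\chi^t=1$ if $U_t$ is empty, and otherwise let $\chi^t$ fall from $1$ to $0$ on a subinterval of $U_t$ close to $\inf U_t$. By continuity of $q$, the same function works at all nearby times. We combine finitely many of these functions, and the constant $1$ on $(t_1,\infty)$, by a partition of unity in time. The resulting $\chi$ is admissible in \eqref{eq:ext} and equals $1$ for $t\ge t_1+1$. Moreover, $|q|$ is bounded away from zero on the support of $\chi_\xi$, and $\int_0^\infty\!\int_0^1|q|^{r-2}\chi^2<2\eps$.

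We use this $\chi$ with a standing wave of norm $\eta$ and frequency $s\ge\|\chi_t\|_\infty$. By \eqref{eq:ext} and \eqref{eq:standing},
\[
\int_0^t\!\!\int_0^1H\lesssim t\eta^r+(\eps+C_\chi s^{-2})\eta^2,
\]
where $C_\chi$ is independent of $s$, $\eta$ and $t$, and the implicit constant is also independent of $\eps$ and $\chi$. We fix $\eps$ small and then $s$ large, and take $t=c\eta^{2-r}$ with $c$ small. For $z_0^*=z_0+\tilde z(0)$, Proposition~\ref{prp:comp} gives
\[
\|z^*(t)-z(t)\|\ge\eta/2\asymp t^{-\gamma/2}.
\]
As $\eta\to0$ we have $t\to\infty$ and $z_0^*\to z_0$ in $Y$. Both energies are then eventually at most $nt^{-\gamma'}$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Let $\lambda=1/(p-2)=\gamma/2$, so that $\lambda p=2\lambda+1$, and let $M=\int_{-1}^0\rho$. For $w\in W^{1,p}(0,1)$ with $w(1)=0$ put $\Pi w=(w(0),0,w)\in X$. Then $\|\Pi w\|^2=Mw(0)^2+\|w\|_2^2$.

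\emph{Step 1: the string moves almost rigidly.}
Let $G=\|z-\Pi w\|^2$. We show that for every $\delta>0$ there is $R_0\in(0,1]$ such that $z_0\in\cB_{R_0}$ implies
\begin{equation}\label{eq:rigid}
\int_t^{t+h}G\le\delta h^{1-2/p}E(t)^{2/p},\qquad t\ge0,\quad h\ge1 .
\end{equation}
We use the constants of Section~\ref{sec:WH} for $R=1$. For $0<\ell\le1$ the average $k(t)=\ell^{-1}\int_0^1\phi(\xi/\ell)w(\xi,t)\,d\xi$ satisfies $|w(0,\cdot)-k|\le\ell^{1/r}\cD^{1/p}$ and $|\dot k|\le C_\ell\cD^{1/r}$. For fixed $t$ we apply Lemma~\ref{lem:string} on $[t,t+\tau]$ to $(u-k(t),\sigma)$, and obtain
\[
\int_t^{t+\tau}G\lesssim\cF(t)+\ell^{2/r}d(t)^{2/p}+C_\ell d(t)^{2/r}.
\]
Since $p\ge p_*$, we have $p/2\ge1+1/\gamma_1$. Lemma~\ref{lem:flux} thus gives $\cF^{p/2}\lesssim d^{p/2}+\eps d+C_\eps Ed_1$. Using $d\lesssim R_0^2$ and \eqref{eq:budget}, we conclude that
\[
\sum_{j\ge0}\Bigl(\int_{t+j\tau}^{t+(j+1)\tau}G\Bigr)^{p/2}\lesssim\bigl(\eps+\ell^{p-1}+C_{\eps,\ell}(R_0^{p-2}+R_0^2)\bigr)E(t).
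\]
We choose $\eps$ and $\ell$ small, and then $R_0$ small. H\"older's inequality gives \eqref{eq:rigid}.

\emph{Step 2: a stable profile.}
Take a nonnegative minimiser of $\|\psi'\|_p$ under the constraints $\psi(1)=0$ and $\|\Pi\psi\|=1$. As $p\ne2$, it has a positive multiple $\psi$ for which the Euler--Lagrange equation reads
\begin{equation}\label{eq:profile}
a(\psi'(\xi))=-\lambda\Bigl(M\psi(0)+\int_0^\xi\psi\Bigr).
\end{equation}
Hence $\psi$ is nonincreasing, $\psi(0)>0$ and $-\psi'\asymp1$. Let $\varphi\in W^{1,p}(0,1)$ with $\varphi(1)=0$. The Cauchy--Schwarz inequality gives $\varphi(\xi)^2\le\psi(\xi)\int_\xi^1\varphi'^2/|\psi'|$. By Fubini's theorem and \eqref{eq:profile},
\begin{equation}\label{eq:poinc}
\lambda\|\Pi\varphi\|^2\le\int_0^1|\psi'|^{p-2}\varphi'^2\,d\xi .
\end{equation}

Let $P(\varphi)=\int_0^1(a(\psi'+\varphi')-a(\psi'))\varphi'\,d\xi$. Where $|\varphi'|\le|\psi'|/2$, convexity of $\nu\mapsto\nu^{p-1}$ shows that the integrand is at least $c_p|\psi'|^{p-2}\varphi'^2$, with $c_p=2-2^{2-p}>1$. Elsewhere it is $\gtrsim|\varphi'|$. We split $\varphi'$ accordingly, apply \eqref{eq:poinc} to the first part, and estimate the second part in $L^1$. This gives
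\[
\|\Pi\varphi\|\le\bigl(P(\varphi)/(c_p\lambda)\bigr)^{1/2}+CP(\varphi).
\]
Consequently there are $\lambda_1>\lambda$ and $0<\delta_0<\|\Pi\psi\|$ such that for all such $\varphi$
\begin{equation}\label{eq:gap}
P(\varphi)\ge\lambda_1\min\{\|\Pi\varphi\|,\delta_0\}^2 .
\end{equation}

\emph{Step 3: a solution which follows the profile.}
Let $\theta=t+\theta_0$ with $\theta_0$ large, and define
\[
\tilde z=\theta^{-\lambda}\Pi\psi+(0,\tilde\sigma,0),\qquad
\tilde\sigma=-\lambda\theta^{-\lambda-1}\psi(0)\int_{-1}^\xi\rho .
\]
By \eqref{eq:profile} this is a test trajectory with $\tilde e=\theta^{-\lambda}\psi'$, $\tilde q=a(\tilde e)$ and $\tilde g=(0,\tilde\sigma_t,0)$. In particular $\|\tilde g\|\lesssim\theta^{-\lambda-2}$. Let $z$ be the strong solution with $z_0=\tilde z(0)\in D(A)$. Since $\|z_0\|+\|Az_0\|\lesssim\theta_0^{-\lambda}$, Theorem~\ref{thm:upper} and the monotonicity of $E$ give $E(t)\lesssim\theta^{-2\lambda}$, uniformly in $\theta_0$.

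Put $n(t)=\theta^\lambda\|z-\tilde z\|$ and $\varphi=\theta^\lambda w-\psi$. Applying \eqref{eq:power} to $z-\tilde z$, and using the triangle inequality, we obtain
\[
\frac\theta2\frac d{dt}n^2\le\lambda n^2-P(\varphi)+\frac{Cn}\theta,\qquad
n\le\|\Pi\varphi\|+\theta^\lambda G^{1/2}+\frac C\theta .
\]
As long as $n\le\delta_0$, \eqref{eq:gap} allows us to replace $\|\Pi\varphi\|$ by $(P(\varphi)/\lambda_1)^{1/2}$ in the second inequality. Since $\lambda_1>\lambda$, it follows that for some $c>0$
\[
\frac d{dt}n^2\le-\frac c\theta n^2+C\bigl(\theta^{2\lambda-1}G+\theta^{-2}\bigr).
\]
If $\theta_0$ is so large that \eqref{eq:rigid} holds, then $\theta^{2\lambda-1}G$ has integral $O(\delta)$ over each interval on which $\theta$ doubles. We multiply by $\theta^c$, integrate from $n(0)=0$, and sum over these intervals. The result is $n^2\lesssim\delta+\theta_0^{-1}$. For $\delta$ small and $\theta_0$ large, $n$ therefore never reaches $\delta_0$. Hence $\|z(t)\|\ge(\|\Pi\psi\|-\delta_0)\theta^{-\lambda}$ for all $t\ge0$, which completes the proof.
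\end{proof}

\begin{thebibliography}{99}

\bibitem{ABE} K. Ammari, A. Bchatnia and K. El Mufti, Stabilization of the nonlinear damped wave equation via linear weak observability, \emph{Nonlinear Differential Equations Appl.} 23 (2016), Art.~6.

\bibitem{BPS} C. Batty, L. Paunonen and D. Seifert, Optimal energy decay in a one-dimensional coupled wave-heat system, \emph{J. Evol. Equ.} 16 (2016), 649--664.

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.

\bibitem{Bre} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{DE} L. Diening and F. Ettwein, Fractional estimates for non-differentiable elliptic systems with general growth, \emph{Forum Math.} 20 (2008), 523--556.

\bibitem{FZ} F. Fanelli and E. Zuazua, Weak observability estimates for 1-D wave equations with rough coefficients, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32 (2015), 245--277.

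\bibitem{Hey} P. Heymo{\ss}, Decay rates and domain dependence of a coupled wave-heat system with spatially dependent heat coefficients, arXiv:2609.03980.

\bibitem{Kom} V. Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}, Masson and Wiley, 1994.

\bibitem{Marx} S. Marx, Semi-uniform stability estimates for impedance passive systems with saturated feedback, arXiv:2607.01861.

\bibitem{NPS} S. Nicaise, L. Paunonen and D. Seifert, Stability of abstract coupled systems, arXiv:2403.15253.

\bibitem{Pau} L. Paunonen, On polynomial stability of coupled partial differential equations in 1D, arXiv:1911.06715.

\bibitem{PS} L. Paunonen and D. Seifert, Polynomial stability of non-linearly damped contraction semigroups, arXiv:2509.04275.

\bibitem{VM} J. Vancostenoble and P. Martinez, Optimality of energy estimates for the wave equation with nonlinear boundary velocity feedbacks, \emph{SIAM J. Control Optim.} 39 (2000), 776--797.

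\bibitem{ZZ} X. Zhang and E. Zuazua, Polynomial decay and control of a 1-d hyperbolic-parabolic coupled system, \emph{J. Differential Equations} 204 (2004), 380--438.

\end{thebibliography}

\end{document}
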